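\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\T}{\mathrm{T}}

\title{When does gradient averaging converge at the rate $\cO(1/k^2)$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether averaging stochastic gradients with weights $j^p$ gives the rate
$\cO(1/k^2)$ on smooth strongly convex objectives under a variance dominant
condition, as the main theorem of Xu and Luo (2020) asserts. That theorem is
false: a one-dimensional quadratic satisfies all its hypotheses and violates its
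conclusion, both in expectation and in probability. We give short proofs of
corrected statements. For $p\ge1/2$ the rate is $\cO(1/k)$, and this is sharp.
For $p\ge2$ the rate is $\cO(1/k^2)$ if and only if the total noise variance
between iterations $k$ and $2k$ stays bounded. The proofs use one orthogonality
relation and one energy function.
\end{abstract}

\section{Introduction}

This paper examines how fast a stochastic gradient (SG) method can converge when
it moves along a weighted average of its past gradients. The problem is to find
\[
  x_*=\arg\min_{x\in\R^d}F(x),\qquad F(x)=\E_\xi[f(x,\xi)],
\]
from unbiased estimates $g(x_k,\xi_k)$ of $\nabla F(x_k)$. We write
$F_*=F(x_*)$ and measure the error by $\Delta_k=\E[F(x_k)]-F_*$. For smooth
strongly convex $F$, the method of \citet{RM} with suitable stepsizes gives
$\Delta_k=\cO(1/k)$ \citep{BCN}.

\citet{XL} give the $j$th gradient the weight $j^p$, where $p>0$, and recommend
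$p=20$. Their main result, Theorem~18, asserts that $\Delta_k=\cO(1/k^2)$ ``in
probability'' when Assumptions \ref{A1}--\ref{A3} below hold and the iterates
are bounded. We take the constants in that theorem to be independent of $k$, as
its stated rate requires. If they could depend on $k$, its inequality would hold
for any sequence.

\emph{We do not give a simpler proof of that theorem, because it is false.} We
prove the following instead.
\begin{itemize}
\item There is a counterexample for every $p>0$ and every admissible stepsize
  sequence (Theorem~\ref{thm:counter}).
\item The failure is general. With identically distributed samples and
  continuous sample gradients, the hypotheses and the conclusion
  $\Delta_k=\cO(1/k^2)$ hold together only if the method starts at $x_*$ and
  never moves (Theorem~\ref{thm:dichotomy}).
\item Without variance dominance or bounded iterates, $\Delta_k=\cO(1/k)$ for
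  $p\ge1/2$ (Theorem~\ref{thm:rate}). For $p\ge2$, a simple condition on the
  noise is necessary and sufficient for $\Delta_k=\cO(1/k^2)$
  (Theorem~\ref{thm:final}).
\end{itemize}
No result of \citet{XL} is used.

\subsection{Related Work}

Four lines of earlier work bear on our results.

\textbf{Lower Bounds.} The order $1/k$ is the classical worst-case barrier for
strongly convex stochastic optimization \citep{NY,ABRW}. Our counterexample is
the standard problem of estimating a mean, a variant of which gives the lower
bound for SG in \citet{NNV}. These bounds make the claimed rate suspect, but
they do not address a condition on the trajectory such as Assumption~\ref{A3}.
We therefore prove a lower bound that applies to each individual instance.

\textbf{Stochastic Heavy Ball.} The method is a stochastic form of the heavy
ball method of \citet{Polyak}. The closest earlier upper bound is that of
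\citet[Theorem~4(a)]{GPS}. Their exponential memory scheme with stepsizes of
order $1/k$ is essentially the present iteration. They obtain $\cO(1/k)$ under a
condition on the parameters, for objectives with a Lipschitz Hessian and noise
with moments of all orders. We need only a Lipschitz gradient and second
moments, at the price of requiring $p\ge1/2$. Polynomial weights are also
studied by \citet{OKL}.

\textbf{Energy Functions.} Adding a position--velocity cross term to the
mechanical energy is a standard device. Our function in Lemma~\ref{lem:energy},
and the factor $2/3$ there, are adapted from analyses of the heavy ball
differential equation \citep{SDR,ADR}. Transferring such an estimate to a noisy
Euler scheme is the usual Lyapunov method of stochastic approximation. The
resulting scalar recursion is of the type treated by \citet{Chung}.

\textbf{Noise Conditions.} \citet{CWK} give necessary and sufficient conditions
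on individual noise sequences for stochastic approximation to converge at a
prescribed rate. Theorem~\ref{thm:final} is a mean-square statement in the same
spirit. It is well known that growing batches, or noise that vanishes at the
minimizer, speed up SG \citep{BCN,SL}.

\subsection{Paper Organization}

Section~\ref{s2} lists the assumptions. Section~\ref{s3} recalls the method and
writes it as a perturbed Euler scheme. Section~\ref{s4} proves the lower and
upper bounds and deduces the four theorems. Section~\ref{s5} records what
remains undecided.

\section{Assumptions}\label{s2}

The three assumptions are those of \citet{XL}. Norms are Euclidean. The letters
$c$ and $C$ denote positive constants that may change from line to line and
depend on neither the iteration number nor the sample path. We write $A\asymp B$
for $cB\le A\le CB$.

\subsection{Assumption on the objective}

\begin{assumption}[Smoothness and strong convexity]\label{A1}
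The function $F$ is differentiable, $\nabla F$ is $L$-Lipschitz, and for some
$0<l\le L$ and all $x,x'\in\R^d$,
\[
  F(x')\ge F(x)+\nabla F(x)^\T(x'-x)+\tfrac l2\|x'-x\|^2.
\]
\end{assumption}

In the proofs we translate so that $x_*=0$ and $F_*=0$. Then
\begin{equation}\label{eq:basic}
  \tfrac l2\|x\|^2\le F(x)\le\tfrac L2\|x\|^2,\qquad
  \|\nabla F(x)\|\le L\|x\|,\qquad
  x^\T\nabla F(x)\ge F(x)+\tfrac l2\|x\|^2.
\end{equation}

\subsection{Assumption on the variance}

The initial point $x_1$ is deterministic and the samples $\xi_k$ are
independent. Let $\cF_k$ be the $\sigma$-field generated by
$\xi_1,\dots,\xi_{k-1}$, and put $g_k=g(x_k,\xi_k)$ and $e_k=g_k-\nabla F(x_k)$.

\begin{assumption}[Unbiasedness and variance limit]\label{A2}
There are $M,M_V\ge0$ such that, for all $k$,
\[
  \E[e_k\mid\cF_k]=0,\qquad
  \E[\|e_k\|^2\mid\cF_k]\le M+M_V\|\nabla F(x_k)\|^2.
\]
\end{assumption}

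Assumptions \ref{A1} and \ref{A2} are in force throughout. By induction they
make all iterates and gradients square integrable. We set
\[
  \nu_k=\E\|e_k\|^2,\qquad N_k=\sum_{j=k}^{2k-1}\nu_j.
\]

\subsection{Assumption on the iteration}

The last condition is assumed only where we say so. For a random vector $X$, let
$\V[X]=\E\|X\|^2-\|\E X\|^2$.

\begin{assumption}[Variance dominance]\label{A3}
There are $\kappa,C>0$ such that, for all $1\le j\le i$,
\[
  \|\E[x_j-x_i]\|^2\le Cj^{-\kappa}\,\V[x_j-x_i].
\]
\end{assumption}

\section{Algorithms}\label{s3}

\subsection{Methods}

Fix $p>0$, and put $r=p+1$ and $S_k=\sum_{j=1}^kj^p$. The method of \citet{XL} is
\begin{equation}\label{eq:method}
  x_{k+1}=x_k+\alpha_km_k,\qquad m_k=-\frac1{S_k}\sum_{j=1}^kj^pg_j.
\end{equation}
With $\theta_k=k^p/S_k$ and $m_0=0$, we have
$m_k=(1-\theta_k)m_{k-1}-\theta_kg_k$. Since $S_k/k^r$ is a Riemann sum for
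$\int_0^1t^p\,\mathrm dt=1/r$, we also have $S_k\asymp k^r$ and $k\theta_k\to r$.

\subsection{Stepsize Policy}

The stepsizes are
\begin{equation}\label{eq:step}
  \alpha_k=\frac s{k+\sigma},\qquad s>\frac4l,\quad\sigma>0.
\end{equation}
Xu and Luo also impose an upper bound on $\alpha_1$. Our results hold with or
without it.

With these stepsizes the method is an Euler scheme, with step $1/k$, for the
heavy ball vector field
\[
  \Phi(x,y)=\big(y,\;-ry-rs\nabla F(x)\big).
\]

\begin{lemma}\label{lem:euler}
Let $y_k=sm_{k-1}$ and $u_k=(x_k,y_k)$, so that $u_k$ is $\cF_k$-measurable. Then
\[
  u_{k+1}=u_k+\frac1k\big(\Phi(u_k)+R_k+B_ke_k\big),
\]
where the matrices $B_k$ are deterministic and uniformly bounded, and
$\|R_k\|\le\varepsilon_k\|u_k\|$ for a deterministic sequence $\varepsilon_k\to0$.
\end{lemma}
\begin{proof}
Put $z_k=y_k+s\nabla F(x_k)$, so that $\|z_k\|\le C\|u_k\|$. The iteration reads
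$y_{k+1}=y_k-\theta_kz_k-s\theta_ke_k$ and $x_{k+1}=x_k+y_{k+1}/(k+\sigma)$.
This is the stated identity with
\[
  R_k=\Big(-\frac{\sigma y_k+k\theta_kz_k}{k+\sigma},\;(r-k\theta_k)z_k\Big),
  \qquad
  B_ke=-sk\theta_k\Big(\frac e{k+\sigma},\;e\Big).
\]
The bounds follow from $k\theta_k\to r$.
\end{proof}

\section{Convergence Results}\label{s4}

\subsection{Energy Framework}

The upper bounds concern exponents $q$ in the range
\begin{equation}\label{eq:q}
  0<q\le\min\{2,\;2r/3\}.
\end{equation}

\begin{lemma}\label{lem:energy}
For $q$ as in \eqref{eq:q}, there are $\gamma>q$ and a function
$H:\R^{2d}\to\R$ with Lipschitz gradient such that $\nabla H(0)=0$ and, for all $u$,
\[
  H(u)\asymp\|u\|^2,\qquad \nabla H(u)^\T\Phi(u)\le-\gamma H(u).
\]
\end{lemma}
\begin{proof}
Since $sl>q$, we can choose $a\in(0,q)$ so close to $q$ that
$\delta:=a(sl-q)-(q-a)sL>0$. Define
\[
  H(x,y)=rsF(x)+\tfrac12\|y\|^2+a\,x^\T y+\tfrac12a(r-q)\|x\|^2.
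\]
Its gradient is Lipschitz and vanishes at $0$, and $H(u)\le C\|u\|^2$. Since
$a^2<q^2\le4r/3<rsl$, we also have
\[
  H(u)\ge\tfrac12\|y+ax\|^2+\tfrac12(rsl-a^2)\|x\|^2\ge c\|u\|^2.
\]
In $\nabla H^\T\Phi+qH$, the terms in $y^\T\nabla F(x)$ and in $x^\T y$ cancel,
leaving
\[
  \nabla H^\T\Phi+qH=-\big(r-a-\tfrac q2\big)\|y\|^2
  +rs\big(qF(x)-a\,x^\T\nabla F(x)\big)+\tfrac12qa(r-q)\|x\|^2.
\]
By \eqref{eq:basic},
$qF(x)-a\,x^\T\nabla F(x)\le\frac12\big((q-a)L-al\big)\|x\|^2$. Using also
$r\ge3q/2$ and $r-q\le r$, we get
\[
  \nabla H^\T\Phi+qH\le-(q-a)\|y\|^2-\tfrac12r\delta\|x\|^2\le-cH.
\]
Take $\gamma=q+c$.
\end{proof}

\subsection{Variance Analysis}

Averaging spreads each noise term over many steps, but its total weight in the
later iterates is still of order $1/k$, as in plain SG. The next lemma turns
this into a lower bound. It does not use the two preceding lemmas.

\begin{lemma}\label{lem:lower}
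For all $k\ge1$,
\[
  \max_{k\le j\le3k}\Delta_j\ge c\,\frac{N_k}{k^2}.
\]
\end{lemma}
\begin{proof}
Sum \eqref{eq:method} over the iterations $k,\dots,3k-1$, and collect $x_k$ and
the terms in $g_1,\dots,g_{k-1}$ into an $\cF_k$-measurable vector $Y$. This gives
\[
  x_{3k}=Y-\sum_{j=k}^{3k-1}w_jg_j,\qquad
  w_j=j^p\sum_{i=j}^{3k-1}\frac{\alpha_i}{S_i}\asymp\frac{3k-j}{k^2},
\]
because $j^p\asymp k^p$ and $\alpha_i/S_i\asymp k^{-p-2}$ in this range. Thus
$\sum_jw_j\le C$, and $w_j\ge c/k$ for $j<2k$. Rearranging,
\[
  Y-\sum_{j=k}^{3k-1}w_je_j=x_{3k}+\sum_{j=k}^{3k-1}w_j\nabla F(x_j).
\]
By Assumption~\ref{A2}, the vectors $Y,e_k,\dots,e_{3k-1}$ are orthogonal in
$L^2$. So the left side has second moment at least
$\sum_jw_j^2\nu_j\ge cN_k/k^2$. By the triangle inequality in $L^2$ and
\eqref{eq:basic}, the right side has second moment at most
$\big(1+L\sum_jw_j\big)^2\frac2l\max_{k\le j\le3k}\Delta_j$.
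\end{proof}

\subsection{Average Behavior of Iterations}

We now follow the energy along the iterates, first pathwise and then in the mean.

\begin{lemma}\label{lem:onestep}
Let $q$ and $H$ be as in Lemma~\ref{lem:energy}. There are $\beta>q$ and a
deterministic integer $k_0\ge\beta$ such that, for all $k\ge k_0$,
\begin{equation}\label{eq:onestep}
  H(u_{k+1})\le\Big(1-\frac\beta k\Big)H(u_k)
  +\frac1k\nabla H(u_k)^\T B_ke_k+\frac C{k^2}\|e_k\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Since $\nabla H$ is Lipschitz and $\|\Phi(u)\|\le C\|u\|$,
Lemma~\ref{lem:euler} gives
\[
  H(u_{k+1})\le H(u_k)+\frac1k\nabla H(u_k)^\T\big(\Phi(u_k)+R_k+B_ke_k\big)
  +\frac C{k^2}\big(\|u_k\|^2+\|e_k\|^2\big).
\]
By Lemma~\ref{lem:energy} and $\|\nabla H(u)\|\le C\|u\|$, the terms without
$e_k$ sum to at most $\big(1-(\gamma-C\varepsilon_k-C/k)/k\big)H(u_k)$. Any
$\beta\in(q,\gamma)$ therefore works.
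\end{proof}

\begin{lemma}\label{lem:upper}
Let $q$ satisfy \eqref{eq:q}. Suppose that $\nu_k\le M_k+C\Delta_k$, where
$M_k\ge0$ and $\sum_{j=k}^{2k-1}M_j=\cO(k^{2-q})$. Then $\Delta_k=\cO(k^{-q})$.
\end{lemma}
\begin{proof}
Put $h_k=\E[H(u_k)]$, so that $\Delta_k\le Ch_k$. The middle term of
\eqref{eq:onestep} has mean zero, so
\[
  h_{k+1}\le\Big(1-\frac\beta k+\frac C{k^2}\Big)h_k+\frac{CM_k}{k^2}
  \qquad(k\ge k_0).
\]
Fix $b\in(q,\beta)$. For large $k$ we have $(k+1)^b(1-\beta/k+C/k^2)\le k^b$,
and hence $(k+1)^bh_{k+1}\le k^bh_k+Ck^{b-2}M_k$. Summing, and grouping the
indices into blocks $2^n\le j<2^{n+1}$, we obtain
\[
  k^bh_k\le C+C\sum_{j<k}j^{b-2}M_j
  \le C+C\sum_{n\ge0:\;2^n<k}2^{n(b-q)}\le Ck^{b-q}.\qedhere
\]
\end{proof}

\subsection{Convergence}

We begin with the rate that Assumptions \ref{A1} and \ref{A2} give on their own.

\begin{theorem}\label{thm:rate}
If $p\ge1/2$, then $\Delta_k=\cO(1/k)$. If $0<p<1/2$, then
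$\Delta_k=\cO(k^{-2(p+1)/3})$.
\end{theorem}
\begin{proof}
Assumption~\ref{A2} and \eqref{eq:basic} give
$\nu_k\le M+(2M_VL^2/l)\Delta_k$. Apply Lemma~\ref{lem:upper} with $M_k=M$ and
$q=\min\{1,2r/3\}$.
\end{proof}

Adding variance dominance and bounded iterates does not improve the rate $1/k$.

\begin{theorem}[Counterexample]\label{thm:counter}
Let $d=1$, $f(x,\xi)=\frac12x^2-\xi x$, $g(x,\xi)=x-\xi$ and $x_1=0$, and let the
$\xi_k$ be independent and uniform on $\{-1,1\}$. For every $p>0$, $s>4$ and
$\sigma>0$:
\begin{enumerate}
\item[(i)] Assumptions \ref{A1}--\ref{A3} hold with $l=L=M=1$, every $M_V\ge0$
  and every $\kappa>0$;
\item[(ii)] there is a constant $D$ such that $|x_i-x_j|\le D$ for all $i,j$ on
  every sample path;
\item[(iii)] there is $c>0$ such that, for infinitely many $k$,
\[
  \Delta_k\ge\frac ck\qquad\text{and}\qquad
  \mathbb P\Big(F(x_k)-F_*\ge\frac c{2k}\Big)\ge\frac1{12}.
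\]
\end{enumerate}
In particular, $F(x_k)-F_*$ is not $\cO(k^{-1-\eta})$ for any $\eta>0$, either in
expectation or in probability.
\end{theorem}
\begin{proof}
(i) Here $F(x)=x^2/2$ and $e_k=-\xi_k$, which gives Assumptions \ref{A1} and
\ref{A2}. By induction, $x_k=\sum_{j<k}a_{kj}\xi_j$ with deterministic
coefficients. Hence $\E[x_j-x_i]=0$, which gives Assumption~\ref{A3}.

(ii) Use \eqref{eq:onestep} with $q=2/3$. Since $|e_k|=1$, we have
$|\nabla H(u_k)^\T B_ke_k|\le C\sqrt{H(u_k)}\le\frac\beta2H(u_k)+C$. So for some
constant $K$,
\[
  H(u_{k+1})\le\Big(1-\frac\beta{2k}\Big)H(u_k)+\frac\beta{2k}K
  \le\max\{H(u_k),K\}\qquad(k\ge k_0).
\]
The vectors $u_1,\dots,u_{k_0}$ take finitely many values. Thus $H(u_k)$, and
with it $|x_k|$, is bounded by a constant.

(iii) Since $N_k=k$, Lemma~\ref{lem:lower} gives $\Delta_k\ge c/k$ for infinitely
many $k$. Moreover,
\[
  \E[x_k^4]=3\Big(\sum_ja_{kj}^2\Big)^2-2\sum_ja_{kj}^4\le3\big(\E[x_k^2]\big)^2,
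\]
that is, $\E[F(x_k)^2]\le3\Delta_k^2$. For such $k$, let $A$ be the event
$F(x_k)\ge\Delta_k/2$. As in the Paley--Zygmund inequality, Cauchy--Schwarz gives
$\Delta_k/2\le\E[F(x_k)\mathbf 1_A]\le\Delta_k\sqrt{3\,\mathbb P(A)}$. Hence
$\mathbb P(A)\ge1/12$.
\end{proof}

\begin{remark}
The example meets the side conditions of \citet{XL} as well. Their bound on the
first stepsize is $\alpha_1L(\frac32+2C_p\alpha_1M_V)\le1$, with $C_p$
independent of $M_V$. It holds, for instance, for $p=20$, $s=5$, $\sigma=9$ and
small $M_V>0$. Their induction hypothesis $\Delta_j=\cO(1/j)$ then holds by
Theorem~\ref{thm:rate}. So both their Theorem~17 and their Theorem~18 are false.

Two steps of their argument fail. Their equation~(24) computes the variance of
$\sum_jj^p(x_j-x_k)$ as a sum of variances, although the summands are correlated.
Their Lemmas 9 and 10 use bounds on $-S_k^{-1}\sum_{j\le k}j^p\nabla F(x_j)$ as
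bounds on $\E[m_k\mid\cF_k]$. These two vectors differ by the past noise
$S_k^{-1}\sum_{j<k}j^pe_j$. In the example its $L^2$ norm has order $k^{-1/2}$,
whereas their argument needs an error of order $1/k$.
\end{remark}

Starting the example at the minimizer may look special, but Assumption~\ref{A3}
permits no other start.

\begin{theorem}\label{thm:dichotomy}
Let $p>0$ and let Assumption~\ref{A3} hold. Then $x_1=x_*$. Suppose in addition
that the $\xi_k$ are identically distributed and that $g(\cdot,\xi)$ is
continuous at $x_*$ for almost every $\xi$. Then either $x_k=x_*$ almost surely
for all $k$, or $\limsup_{k\to\infty}k\Delta_k>0$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rate}, $x_i\to0$ in $L^2$. Hence
$\|\E[x_1-x_i]\|\to\|x_1\|$, while $\V[x_1-x_i]=\V[x_i]\to0$.
Assumption~\ref{A3} with $j=1$ gives $x_1=0$.

Let $\nu(x)=\E_\xi\|g(x,\xi)-\nabla F(x)\|^2$. If $\nu(0)=0$, then
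$g(0,\xi_k)=0$ almost surely, and the iterates stay at $0$. If $\nu(0)>0$,
Fatou's lemma gives $\nu\ge c$ on a neighborhood $U$ of $0$. Then
$\nu_k=\E[\nu(x_k)]\ge c\,\mathbb P(x_k\in U)$, and this probability tends to
$1$. So $N_k\ge ck/2$ for large $k$, and Lemma~\ref{lem:lower} gives
$\limsup k\Delta_k>0$.
\end{proof}

The last theorem identifies the condition that should replace
Assumption~\ref{A3}.

\begin{theorem}[Corrected theorem]\label{thm:final}
Let Assumptions \ref{A1} and \ref{A2} hold, and run \eqref{eq:method} with the
stepsizes \eqref{eq:step}, any $x_1$, and $p\ge2$. Then
\[
  \E[F(x_k)]-F_*=\cO(1/k^2)\qquad\Longleftrightarrow\qquad
  \sup_{k\ge1}\;\sum_{j=k}^{2k-1}\E\|g(x_j,\xi_j)-\nabla F(x_j)\|^2<\infty.
\]
The implication from left to right holds for every $p>0$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:lower} gives the implication from left to right. For the
converse, apply Lemma~\ref{lem:upper} with $q=2$ and $M_k=\nu_k$.
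\end{proof}

\begin{remark}
For $p\ge2$, Lemma~\ref{lem:upper} gives the rate $\cO(1/k^2)$ in two familiar
cases. The first is $M=0$, where we take $M_k=0$. The second is that $g_k$
averages $n_k\ge ck$ independent sample gradients, each obeying
Assumption~\ref{A2}, where we take $M_k=M/n_k$. In the second case $k$ iterations
use at least of order $k^2$ samples, in agreement with the classical lower bounds.
\end{remark}

\begin{remark}\label{rem:p}
Some restriction on $p$ is needed in Theorem~\ref{thm:final}. Take $p<1$,
$F(x)=x^2/2$, exact gradients and $x_1=1$. The recursion shows that $u_{k+1}=0$
implies $u_k=0$, so no $u_k$ vanishes. The form $Q=rsx^2+rxy+y^2$ is positive
definite, since $4s>r$, and it satisfies $\nabla Q^\T\Phi=-rQ$.
Lemma~\ref{lem:euler} gives $Q(u_{k+1})=\big(1-(r+o(1))/k\big)Q(u_k)$, so
$Q(u_k)=k^{-r+o(1)}$. If $\Delta_k=\cO(1/k^2)$, then $x_k=\cO(1/k)$, and
$m_k=\cO(1/k)$ by \eqref{eq:method}. This gives $Q(u_k)=\cO(1/k^2)$, which
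contradicts $r<2$.
\end{remark}

\section{Conclusions}\label{s5}

Variance dominance does not give gradient averaging the rate $\cO(1/k^2)$. The
sharp general rate for $p\ge1/2$ is $\cO(1/k)$. For $p\ge2$, which includes the
recommended value $p=20$, the rate $\cO(1/k^2)$ holds exactly when the noise
variance, averaged over iterations $k$ to $2k$, is $\cO(1/k)$. Two ranges of $p$
are not settled here. We do not decide whether the rate $\cO(1/k)$, asserted for
all $p>0$ in Theorem~16 of \citet{XL}, always holds for $p<1/2$. Nor do we decide
whether the equivalence in Theorem~\ref{thm:final}, which fails for $p<1$ by
Remark~\ref{rem:p}, extends to $1\le p<2$.

\end{document}
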